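\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{\bf Risk Estimation and Minimax Regret for Empirical Bayes Ranking under Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schools, hospitals and other units are often ranked after a regression adjustment that may be misspecified. Henderson and Hartman (2025) choose the regression coefficients using an infinite series that is unbiased, at each fixed coefficient vector, for a surrogate of the ranking risk. We sum this series in closed form and make it exactly unbiased for the percentile squared-error risk. We show that it tracks the realized loss uniformly at the optimal rate $n^{-1/2}$, where $n=K/p$ is the number of units per coefficient. We then treat integer ranks. Their risk has no unbiased estimator, and ranking the output of the earlier method can incur regret that does not vanish. We construct a pairwise criterion whose minimizer has regret at most a constant times
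\[
n^{-1/2}+\Big(\frac{\log\log n}{n}\Big)^{\lambda/2}(\log n)^{-3/2},
\]
and we prove that this is the minimax rate for $p\ge2$, including the logarithmic factors. The exponent $\lambda$ is an explicit function of the smallest and largest standard errors. It identifies the exact amount of heteroskedasticity beyond which the parametric rate is lost. The means and covariates are arbitrary throughout.
\end{abstract}

\section{Introduction}

League tables of schools or healthcare providers are meant to order units by the part of their performance that observed characteristics do not explain. The usual tool is a two-level model with a regression for the unit means \citep{fay}. Bayes rules for ranking in such models are well understood \citep{laird,shen,lin}. They depend on regression coefficients, however, and when the regression is misspecified the coefficients that fit best need not be those that rank best.

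For estimation under squared error, a standard remedy is to minimize an unbiased estimate of risk \citep{jiang,xie}. \citet{hh} brought this idea to ranking with a procedure called ROPPER. Their main theorem (Theorem 1 there) gives an infinite series that is unbiased for the risk of their percentile estimates, whatever the true means. That theorem concerns a fixed coefficient vector, so it gives no guarantee for the minimizer of the series. It also involves two relaxations. The true percentiles are replaced by population percentiles, and the reported values are smooth scores that do not form a ranking. When integer ranks are required, they suggest sorting the scores afterwards.

In this article, we remove both relaxations and obtain guarantees that hold uniformly over the coefficients. Theorem \ref{thm:smooth} contains the unbiasedness theorem of \citet{hh} and adds a closed form, an exact version for the true percentiles, and the minimax regret for smooth scores. Our main result, Theorem \ref{thm:proper}, determines the minimax regret for integer ranks and gives a criterion that attains it. With $K$ units, $p$ coefficients, random effects variance $\tau^2$ and standard errors in $[\smin,\smax]$, this regret is of order $\sqrt{p/K}$ if and only if
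\begin{equation}
\smax^2\le \tau^2/2+3\smin^2+2\smin^4/\tau^2. \label{eq:threshold}
\end{equation}
Beyond the threshold, the exponent of $p/K$ lies strictly between $1/4$ and $1/2$.

Apart from \citet{hh}, the closest work is that of \citet{chen}. They tune threshold selection rules with a nearly unbiased welfare estimate, obtained by Fourier truncation, and establish regret of order $K^{-1/2}$ up to logarithms. We regularize in a similar way, but a rank depends on all units at once, and the interaction between precise and noisy units produces a different rate. Both constructions descend from the estimation of linear functionals in deconvolution \citep{butucea,pensky}. In that setting, \citet{pensky} found a transition between parametric and slower polynomial rates for a single functional, with bounds matching up to logarithms. Our upper bound uses the $U$-process methods of \citet{nolan} and \citet{clemencon}. Our lower bound uses oscillating priors, a classical device in deconvolution \citep{fan}, which we combine with a design whose optimal coefficients fill a sphere.

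Section 2 sets out the model and the losses, and Section 3 presents the risk estimators and their guarantees. Section 4 gives two examples, and Section 5 discusses limitations. The proofs are in the appendices.

\section{Statistical Model and Ranking Losses}

\subsection{Statistical Model}

Following \citet{hh}, we observe
\begin{equation}
Y_k=\mu_k+v_k+e_k,\qquad v_k\sim N(0,\tau^2),\quad e_k\sim N(0,\sigma_k^2),\qquad k=1,\ldots,K, \label{eq:model}
\end{equation}
where $K\ge2$ and all $v_k$ and $e_k$ are independent. As in their Theorem 1, $\tau>0$ and $\sigma_k>0$ are known. The unknown means $\mu_k$ and the known covariates $x_k\in\mathbb R^p$ are unrestricted. We put $n=K/p$ and assume $n\ge1$.

The targets are the percentiles $P_k=\mathrm{rank}(v_k)/(K+1)$, whose population versions are $\rho_k=\Phi(v_k/\tau)$. Define the scores
\[
S_k(\beta)=V_k(Y_k-x_k^T\beta),\qquad V_k=\tau\{(\tau^2+\sigma_k^2)(\tau^2+2\sigma_k^2)\}^{-1/2}.
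\]
Under the working model $\mu_k=x_k^T\beta$, the posterior mean of $\rho_k$ is $R_k(\beta)=\Phi(S_k(\beta))$. The corresponding \emph{proper percentiles} are $R_k^*(\beta)=\mathrm{rank}(S_k(\beta))/(K+1)$, with ties broken by index.

Under (\ref{eq:model}), $S_k(\beta)$ is normal with mean $\eta_k(\beta)=V_k(\mu_k-x_k^T\beta)$ and variance $s_k^2=\tau^2/(\tau^2+2\sigma_k^2)$. We also write
\[
B_k=\frac{\tau^2}{\tau^2+\sigma_k^2},\qquad b_k=\frac{\tau V_k}{\sqrt2},\qquad\text{so that}\quad b_k^2=\frac{B_ks_k^2}{2}<\frac{s_k^2}{2}.
\]

\subsection{Loss, Risk and Regret}

The percentile squared-error losses of the two procedures are
\[
L(\beta)=\frac1K\sum_k\{P_k-R_k(\beta)\}^2,\qquad L^*(\beta)=\frac1K\sum_k\{P_k-R^*_k(\beta)\}^2,
\]
and their risks are $Q=EL$ and $Q^*=EL^*$. The surrogate risk studied by \citet{hh} is $Q^{\rm pop}(\beta)=K^{-1}\sum_kE\{\rho_k-R_k(\beta)\}^2$.

We compare an estimator $\hat\beta$ with an oracle who chooses the coefficients knowing the true ranks:
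\[
\Reg(\hat\beta)=E\Big\{L(\hat\beta)-\inf_\beta L(\beta)\Big\},\qquad
\Reg^*(\hat\beta)=E\Big\{L^*(\hat\beta)-\inf_\beta L^*(\beta)\Big\}.
\]
Write $\|g\|=\sup_{\beta\in\mathbb R^p}|g(\beta)|$. By a minimizer of a bounded continuous criterion $\hat Q$, we mean any measurable $\hat\beta$ whose value is within $1/K$ of the infimum. Such a minimizer satisfies
\begin{equation}
\Reg(\hat\beta)\le2E\|\hat Q-L\|+1/K,\qquad \Reg^*(\hat\beta)\le2E\|\hat Q-L^*\|+1/K. \label{eq:erm}
\end{equation}

\section{Risk Estimation and Minimax Choice of the Fixed Effects}

\subsection{Exact Unbiased Estimation for Smooth Percentiles}

Let $\phi_a$ be the $N(0,a)$ density and $\phi=\phi_1$. All the risks above can be expressed through the function
\[
\psi(d;a,b)=\frac1{\sqrt{2\pi}}\int_0^b\phi_{a-t^2}(d)\,dt,\qquad 0<b<\sqrt a.
\]
In particular, $\psi(d;1,b)$ is the $T$-function of \citet{owen} evaluated at $(d,b/\sqrt{1-b^2})$. Let $\kappa=(K-1)/(K+1)$, and for $\alpha\in\{1,\kappa\}$ define
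\[
\hat Q_\alpha(\beta)=\alpha\Big\{\frac1{12}-\frac2K\sum_k\psi(S_k(\beta);1,b_k)\Big\}+\frac1K\sum_k\{R_k(\beta)-\tfrac12\}^2.
\]
The order-$H$ criterion $\hat Q^{(H)}$ of \citet{hh} is obtained from $\hat Q_1$ by replacing $\psi(S_k;1,b_k)$ with $G_{k,H}(S_k)$, where
\begin{equation}
G_{k,H}(y)=\frac1{\sqrt{2\pi}}\sum_{h=0}^{H-1}\frac{(-1)^h}{2^hh!}\sum_{j=0}^h\frac{(2h)!\,(\tau V_k)^{2h-2j+1}}{2^jj!\,(2h-2j+1)!}\,\Phi^{(2h-2j+1)}(y). \label{eq:series}
\end{equation}
Their theorem concerns $H=\infty$, and their main simulations use $H=1$.

\begin{theorem}\label{thm:smooth}
Under model (\ref{eq:model}), the following hold with absolute constants $c,C,n_0>0$.
\begin{enumerate}
\item[(a)] For each $\beta$, $\hat Q_1(\beta)$ is unbiased for $Q^{\rm pop}(\beta)$ and $\hat Q_\kappa(\beta)$ is unbiased for $Q(\beta)$. Up to null sets, no other estimators are unbiased for all $\mu\in\mathbb R^K$.
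\item[(b)] For all data, all $\beta$ and all $H\ge1$,
\[
0<(-1)^H\{\hat Q^{(H)}(\beta)-\hat Q_1(\beta)\}\le(4\pi H)^{-1/2}.
\]
\item[(c)] $E\|\hat Q_\kappa-L\|\le Cn^{-1/2}$, and a minimizer of $\hat Q_\kappa$ has $\Reg\le Cn^{-1/2}$.
\item[(d)] For $n\ge n_0$ and any standard errors, there are covariates for which every estimator $\hat\beta$ has $\sup_\mu\Reg(\hat\beta)\ge cn^{-1/2}$ and $\sup_\mu\Reg^*(\hat\beta)\ge cn^{-1/2}$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) imply Theorem 1 of \citet{hh}. They also establish the convergence of its series, which the original proof does not address, and show that every truncation is biased.

\subsection{Risk Estimation for Proper Percentiles}

Put $\psi_{kj}=\psi(\eta_k-\eta_j;s_k^2+s_j^2,b_k)$ and $\chi_{kj}=\psi(\eta_k-\eta_j;s_k^2+s_j^2,b_k+b_j)$. Appendix A shows that
\begin{align}
Q^*(\beta)&=\frac\kappa6-\frac2{K(K+1)^2}\sum_{k\ne j}\{(K-2)\psi_{kj}+\chi_{kj}\} \label{eq:exact}\\
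&=\frac16-\frac2{K^2}\sum_{k\ne j}\psi_{kj}+O(1/K), \label{eq:approx}
\end{align}
where the sums run over ordered pairs and the remainder has an absolute constant. For identically distributed scores, (\ref{eq:exact}) reduces to the formula of \citet{moran} for the expected Spearman correlation. Although this risk is explicit, Theorem \ref{thm:smooth}(a) has no analog for it.

\begin{prop}\label{prop:none}
Fix any $K\ge2$, covariates, standard errors and $\beta$. No statistic is integrable with expectation $Q^*(\beta)$ for every $\mu\in\mathbb R^K$.
\end{prop}

We therefore accept a small bias. The Fourier transform of $\psi(\cdot\,;a,b_k)$ is $m_k(\omega)e^{-a\omega^2/2}$, where
\[
m_k(\omega)=\frac1{\sqrt{2\pi}}\int_0^{b_k}e^{t^2\omega^2/2}\,dt.
\]
Taking an expectation over $S_k-S_j$ supplies the Gaussian factor, so we invert $m_k$ after damping its high frequencies. For $n\ge16$, let
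\[
T=\sqrt{\log\frac n{\log\log n}},\qquad w_k(\omega)=\min\{1,e^{(T^2-s_k^2\omega^2)/2}\},
\]
and define
\begin{equation}
\hat Q^*(\beta)=\frac16-\frac2{K^2}\sum_{k\ne j}f_k\big(S_k(\beta)-S_j(\beta)\big),\qquad
f_k(d)=\frac1{2\pi}\int m_k(\omega)w_k(\omega)e^{i\omega d}\,d\omega. \label{eq:criterion}
\end{equation}
The integral converges because $b_k^2<s_k^2/2$. The criterion is smooth in $\beta$ and has no free tuning parameter. Since $e^{i\omega(S_k-S_j)}$ factorizes, the sum over pairs takes $O(K)$ operations at each frequency.

\subsection{Minimax Regret for Proper Percentiles}

Fix $0<\smin\le\smax<\infty$. Let $\mathcal M$ be the set of all configurations $(\mu_k,x_k,\sigma_k)_{k\le K}$ with every $\sigma_k\in[\smin,\smax]$, and define
\[
\lambda=1-\frac{\tau^2}{2(\tau^2+\smin^2)}+\frac{\tau^2+2\smin^2}{\tau^2+2\smax^2},\qquad
r_\lambda(n)=\frac1{\sqrt n}+\Big(\frac{\log\log n}n\Big)^{\lambda/2}\frac1{(\log n)^{3/2}}.
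\]
We always have $\lambda>1/2$, and $\lambda\ge1$ is equivalent to (\ref{eq:threshold}). The first term of $r_\lambda$ dominates when $\lambda\ge1$, and the second dominates when $\lambda<1$.

\begin{theorem}\label{thm:proper}
There are constants $c,C,n_0>0$, depending only on $\smin/\tau$ and $\smax/\tau$, for which the following hold.
\begin{enumerate}
\item[(a)] For $p\ge1$, $n\ge16$ and every configuration in $\mathcal M$, the criterion (\ref{eq:criterion}) and any minimizer $\hat\beta^*$ of it satisfy
\[
E\|\hat Q^*-L^*\|\le Cr_\lambda(n),\qquad \Reg^*(\hat\beta^*)\le Cr_\lambda(n).
\]
\item[(b)] For $p\ge2$ and $n\ge n_0$, every estimator $\hat\beta$ based on $(Y_k,x_k,\sigma_k)_{k\le K}$ satisfies
\[
\sup_{\mathcal M}\Reg^*(\hat\beta)\ge c\,r_\lambda(n).
\]
If $\lambda<1$, this bound also holds with $\Reg^*(\hat\beta)$ replaced by the smaller quantity $EL^*(\hat\beta)-\inf_\beta Q^*(\beta)$.
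\end{enumerate}
\end{theorem}

The constants do not involve $p$, so the regret vanishes whenever $p/K\to0$. By (\ref{eq:erm}), part (b) also shows that no bounded continuous criterion approximates $L^*$ uniformly at a faster rate than $\hat Q^*$.

The threshold has a simple explanation. The contribution of unit $k$ is amplified at frequency $\omega$ by roughly $e^{b_k^2\omega^2/2}$. Averaging over the score of a comparison unit $j$ damps it by $e^{-s_j^2\omega^2/2}$. Condition (\ref{eq:threshold}) says that $s_j\ge b_k$ even when $k$ is the most precise unit and $j$ is the noisiest. The iterated logarithm is the cost of uniformity in $\beta$, much as in sup-norm estimation of analytic functions \citep{golubev}.

\section{Examples}

\subsection{A Setting with Unmodeled Subgroups}

One might hope to tune the smooth percentiles and then sort them. This can fail even with equal standard errors.

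\begin{prop}\label{prop:fail}
Suppose that all units have the same standard error, with $B_k=B$. Let $\hat\beta$ minimize $\hat Q_1$, $\hat Q_\kappa$, or $\hat Q^{(H)}$ for a fixed $H$. There is a sequence of configurations with $K\to\infty$, bounded means, an intercept and one binary covariate, along which
\[
\liminf\Reg^*(\hat\beta)\ge\frac1{16\pi}\arcsin(\sqrt B/2)>0.
\]
\end{prop}

The smooth criteria reward moving units close to score zero, whereas (\ref{eq:approx}) rewards moving units close to one another, wherever they lie. Along the same sequence, Theorem \ref{thm:proper} gives $\Reg^*(\hat\beta^*)=O(K^{-1/2})$.

\subsection{Standard Errors in a School Comparison}

The school simulation of \citet[Section 4.3]{hh} includes the case $\tau^2=1$ and $\sigma_k^2=5/n_k$, with school sizes $n_k$ between $1$ and either $20$ or $50$. These ranges give $\lambda\approx0.74$ and $\lambda\approx0.65$. Over all means and covariates, the minimax regret for proper percentiles is then about $n^{-0.37}$ and $n^{-0.33}$, up to logarithms. The slow regime thus includes standard errors of the kind used to model school data.

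\section{Discussion}

Smooth and proper percentiles lead to different statistical problems. Smooth percentiles admit an exact unbiased risk estimate and can always be tuned at the parametric rate. Proper percentiles admit no unbiased risk estimate, need a separate criterion, and can be tuned at the parametric rate only under (\ref{eq:threshold}).

Our results have several limitations. They assume Gaussian effects and a known $\tau$, and estimating $\tau$ would require some restriction on the means. The lower bounds concern the choice of $\beta$ and do not cover ranking rules outside this family. The upper bounds concern approximate global minimizers of nonconvex criteria, and we have not studied algorithms or numerical performance. Finally, when $p=1$ and $\lambda<1$, our upper and lower bounds differ by the factor $(\log\log n)^{\lambda/2}$ (see Appendix D).

\appendix

\section{Risk Formulas and Maximal Inequalities}

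The function $\psi(\cdot\,;a,b)$ is positive, even and decreasing on $[0,\infty)$. Its maximum is $(2\pi)^{-1}\arcsin(b/\sqrt a)\le1/4$. From its definition,
\begin{equation}
\psi(\cdot\,;a,b)*\phi_{a'}=\psi(\cdot\,;a+a',b),\qquad \psi(td;t^2a,tb)=\psi(d;a,b)\quad(t>0). \label{eq:semigroup}
\end{equation}

\begin{lemma}\label{lem:cov}
If $U\sim N(0,1)$ and $X\sim N(d,a)$ are jointly normal with covariance $b\in(0,\sqrt a)$, then $\mathrm{Cov}\{I(U>0),I(X>0)\}=\psi(d;a,b)$.
\end{lemma}

\noindent\textit{Proof.} By the identity of \citet{plackett}, the derivative of $P(U>0,X>0)$ with respect to the covariance $t$ is the joint density at the origin. This density equals $\phi(0)\phi_{a-t^2}(d)$. Integrate from $0$ to $b$. \done

Since $K^{-1}\sum_k(P_k-\frac12)^2=\kappa/12$, any reported values $A_k$ satisfy
\begin{equation}
\frac1K\sum_k(P_k-A_k)^2=\frac\kappa{12}-\frac2K\sum_k(P_k-\tfrac12)(A_k-\tfrac12)+\frac1K\sum_k(A_k-\tfrac12)^2. \label{eq:expand}
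\end{equation}
For proper percentiles, the last term is also $\kappa/12$. If $I_{kj}$ indicates that unit $k$ is ranked above unit $j$, then
\[
P_k-\tfrac12=\frac1{K+1}\sum_{l\ne k}\{I(v_k>v_l)-\tfrac12\},\qquad R_k^*-\tfrac12=\frac1{K+1}\sum_{j\ne k}(I_{kj}-\tfrac12).
\]
Apply Lemma \ref{lem:cov} to $U=(v_k-v_l)/(\sqrt2\tau)$ and $X=S_k-S_j$. Their covariance is $b_k$ if $l\ne j$, and $b_k+b_j<(s_k^2+s_j^2)^{1/2}$ if $l=j$. This proves (\ref{eq:exact}), and (\ref{eq:approx}) follows from $0<\psi\le1/4$.

For $M\ge1$, say that a random function of $\beta$ has \emph{type} $(F,M)$ if each realization has the form $h(\ell(\beta))$, where $\ell:\mathbb R^p\to\mathbb R$ is affine, $\sup|h|\le F$, and the total variation $\mathrm{TV}(h)$ is at most $MF$. The next lemma is a version of standard bounds that allows non-identical distributions.

\begin{lemma}\label{lem:max}
Let $\xi_1,\ldots,\xi_K$ be independent, and let $g_k(\xi_k;\beta)$ and $g_{kj}(\xi_k,\xi_j;\beta)$ have type $(F,M)$. Put $g_{kj}^\circ=g_{kj}-E(g_{kj}\mid\xi_k)-E(g_{kj}\mid\xi_j)+Eg_{kj}$. Then, for an absolute constant $C$,
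\begin{align}
E\Big\|K^{-1}\sum_k(g_k-Eg_k)\Big\|&\le CF\sqrt{\log(eM)/n},\label{eq:max1}\\
E\Big\|K^{-2}\sum_{k\ne j}g_{kj}^\circ\Big\|&\le CF\log(eM)/n,\label{eq:max2}\\
E\Big\|K^{-2}\sum_{k\ne j}(g_{kj}-Eg_{kj})\Big\|&\le CF\log(eM)/\sqrt n.\label{eq:max3}
\end{align}
\end{lemma}

\noindent\textit{Proof.} Fix finitely many realizations $h_i\circ\ell_i$. Up to an additive constant, $h_i=h_i^+-h_i^-$, with $h_i^\pm$ nondecreasing and valued in $[0,MF]$. Each set $\{\beta:h_i^\pm(\ell_i(\beta))>t\}$ is a half-space, the empty set or $\mathbb R^p$. Any $N\ge p$ such sets produce at most $(2eN/p)^p$ membership patterns. Hence the two classes $\{i\mapsto h_i^\pm(\ell_i(\beta)):\beta\in\mathbb R^p\}$ have VC-subgraph dimension at most $Cp$.

A $[0,1]$-valued class of dimension $V$ has $L^2$ covering numbers at most $(C/\varepsilon)^{CV}$ under every probability measure \citep[Theorem 2.6.7]{vw}. The vectors $(h_i(\ell_i(\beta)))_i$ therefore have covering numbers, in root mean square distance, satisfying
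\begin{equation}
\log N(\varepsilon F)\le Cp\log(CM/\varepsilon),\qquad 0<\varepsilon\le2. \label{eq:entropy}
\end{equation}
Symmetrization with independent random signs $\epsilon_k$, followed by sub-Gaussian chaining, bounds the left side of (\ref{eq:max1}) by $CFK^{-1/2}\int_0^2\{1+\log N(\varepsilon F)\}^{1/2}d\varepsilon$. This gives (\ref{eq:max1}).

For (\ref{eq:max2}), take an independent copy $\xi'$ of $\xi$. Then $g^\circ_{kj}$ is the conditional expectation, given $\xi$, of
\[
g_{kj}(\xi_k,\xi_j)-g_{kj}(\xi_k',\xi_j)-g_{kj}(\xi_k,\xi_j')+g_{kj}(\xi_k',\xi_j').
\]
Exchanging $\xi_l$ and $\xi_l'$ reverses the sign of this expression when $l\in\{k,j\}$. By Jensen's inequality, it thus suffices to bound four processes of the form $K^{-2}\sum_{k\ne j}\epsilon_k\epsilon_ja_{kj}(\beta)$, where, given $(\xi,\xi')$, the array $a(\beta)$ satisfies (\ref{eq:entropy}). The subexponential Orlicz norm of $\sum_{k\ne j}\epsilon_k\epsilon_ja_{kj}$ is at most $C(\sum a_{kj}^2)^{1/2}$ \citep[Section 3.2]{dlpg}. Chaining in this norm \citep[Section 2.2]{vw} gives the bound $CFK^{-1}\int_0^2\{1+\log N(\varepsilon F)\}\,d\varepsilon$, which proves (\ref{eq:max2}).

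Finally, for fixed $j$, Jensen's inequality gives
\[
E\Big\|K^{-1}\sum_{k:k\ne j}\{E(g_{kj}\mid\xi_k)-Eg_{kj}\}\Big\|\le E\Big\|K^{-1}\sum_{k:k\ne j}\{g_{kj}-E(g_{kj}\mid\xi_j)\}\Big\|.
\]
Apply (\ref{eq:max1}) conditionally on $\xi_j$ and average over $j$. The other projection is treated in the same way. Adding (\ref{eq:max2}) proves (\ref{eq:max3}). \done

\begin{lemma}\label{lem:loss}
For an absolute constant $C$, $E\|L-EL\|+E\|L^*-EL^*\|\le Cn^{-1/2}$. This remains true if the pairs $(\mu_k,x_k)$ are random, mutually independent and independent of $(v,e)$, with all expectations also averaging over them.
\end{lemma}

\noindent\textit{Proof.} Given $P_k$, the variable $\rho_k$ is a uniform order statistic with mean $P_k$ and variance at most $1/(4K)$. Replacing $P_k$ by $\rho_k$ in the middle term of (\ref{eq:expand}) therefore changes the loss by $O(K^{-1/2})$ in expected supremum norm. Let $\xi_k=(\mu_k,x_k,v_k,e_k)$. The functions $(\rho_k-\frac12)(R_k-\frac12)$, $(R_k-\frac12)^2$ and $(\rho_k-\frac12)(I_{kj}-\frac12)$ all have type $(1,1)$. Apply (\ref{eq:max1}) and (\ref{eq:max3}). \done

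\section{Proof of Theorem \ref{thm:smooth}: Smooth Percentiles}

\noindent\textbf{Part (a).} Let $Z,Z'$ be standard normal variables, independent of each other and of $(v,e)$. Apply Lemma \ref{lem:cov} to $U=(v_k/\tau-Z)/\sqrt2$ and $X=S_k-Z'$. Together with (\ref{eq:semigroup}), this gives
\[
E\{(\rho_k-\tfrac12)(R_k-\tfrac12)\}=\psi(\eta_k;1+s_k^2,b_k)=E\psi(S_k;1,b_k).
\]
Hence $E\hat Q_1=Q^{\rm pop}$. Since $E(P_k-\frac12\mid v_k,e_k)=\kappa(\rho_k-\frac12)$, equation (\ref{eq:expand}) gives $E\hat Q_\kappa=Q$. Uniqueness follows from completeness of the normal location family.

\medskip\noindent\textbf{Part (b).} Put $a=\tau V_k\in(0,1)$ and $X_t=ty+\sqrt{1-t^2}Z$. The Hermite polynomials satisfy
\[
x^{2h}=\sum_{j=0}^h\frac{(2h)!\,\mathrm{He}_{2h-2j}(x)}{2^jj!\,(2h-2j)!},\qquad E\,\mathrm{He}_j(X_t)=t^j\mathrm{He}_j(y),\qquad \Phi^{(2j+1)}=\mathrm{He}_{2j}\,\phi.
\]
These identities turn (\ref{eq:series}) into
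\begin{equation}
G_{k,H}(y)=\frac{\phi(y)}{\sqrt{2\pi}}\int_0^aE\sum_{h<H}\frac{(-X_t^2/2)^h}{h!}\,dt. \label{eq:GH}
\end{equation}
A Gaussian integral gives $\phi(y)Ee^{-X_t^2/2}=2^{-1/2}\phi_{1-t^2/2}(y)$. Replacing the Taylor polynomial in (\ref{eq:GH}) by the exponential therefore yields $\psi(y;1,b_k)$.

For $X_t\ne0$, the Taylor remainder has sign $(-1)^H$ and magnitude at most $X_t^{2H}/(2^HH!)$. Moreover,
\[
\phi(y)\phi_{1-t^2}(x-ty)=\phi(x)\phi_{1-t^2}(y-tx)\le\frac{\phi(x)}{\sqrt{2\pi(1-t^2)}}.
\]
It follows that
\[
0<(-1)^H\{\psi(y;1,b_k)-G_{k,H}(y)\}\le\frac{\arcsin a}{2\pi}\binom{2H}H4^{-H}\le\frac1{4\sqrt{\pi H}}.
\]
Multiply by $2/K$ and sum over $k$.

\medskip\noindent\textbf{Part (c).} The summands of $\hat Q_\kappa$ have type $(C,1)$ for an absolute $C$. Combine (\ref{eq:max1}), part (a), Lemma \ref{lem:loss} and (\ref{eq:erm}).

\medskip\noindent\textbf{Part (d).} Put $m=\lfloor n/2\rfloor$ and $z_k=V_kx_k$. Form $p$ blocks of $2m$ units. In block $l$, let $z_k$ be the $l$th coordinate vector for $m$ units and its negative for the other $m$. The remaining units have $z_k=0$. Give the $V_k\mu_k$ independent $N(0,W^2)$ priors. We let $W\to\infty$ with $K$ fixed.

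The joint law of $(v,Y)$ approaches the product of its marginals in total variation. The middle term of (\ref{eq:expand}) therefore has expectation $o(1)$, uniformly over all $[0,1]$-valued rules. In particular, every rule reporting proper percentiles has Bayes risk $\kappa/6+o(1)$.

With probability tending to one, all gaps between the $S_k(0)$ exceed $2\sqrt W$. On this event, for every $\beta$, at most one unit for each value of $z_k$ has $|S_k(\beta)|\le\sqrt W$. Thus every $\hat\beta$ satisfies
\[
EL(\hat\beta)\ge\frac\kappa{12}+\frac14-\frac{2p+1}{4K}-o(1).
\]

To bound the oracle loss, take $\epsilon\in\{-1,1\}^p$, set $\beta_l=-tl\epsilon_l$, and let $t\to\infty$. For either procedure, the reported values converge to a rule of the form
\[
A_k^\epsilon=A_k^0+\sum_ld_l\epsilon_lz_{kl},
\]
where $A^0$ depends on the data but not on $\epsilon$. For smooth percentiles, $d_l=1/2$. For proper percentiles, reversing $\epsilon_l$ exchanges two runs of $m$ consecutive ranks and preserves the order within each, so $d_l=\{(2l-1)m+K-2mp\}/\{2(K+1)\}$. In both cases $\sum_ld_l\ge cp$, and $\sum_k(A_k^\epsilon-\frac12)^2$ does not depend on $\epsilon$.

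By (\ref{eq:expand}), the smallest loss among the $A^\epsilon$ is their average loss minus $2K^{-1}\sum_ld_l|Z_l|$, where $Z_l=\sum_kz_{kl}P_k$. The average loss has expectation $\kappa/6+o(1)$ in the proper case and at most $\kappa/12+1/4+o(1)$ in the smooth case.

Each $Z_l$ is a sum of $m$ differences $P_k-P_{k'}$ over disjoint pairs. The joint law of these differences is invariant under sign changes, and $E|P_k-P_{k'}|=1/3$. The Khintchine and Cauchy--Schwarz inequalities give $E|Z_l|\ge c\sqrt m$. Both Bayes regrets are consequently at least $cn^{-1/2}-3/(4n)-o(1)$, which proves (d) for large $n$. \done

\section{Proof of Proposition \ref{prop:none}}

We use a complex growth argument of the kind given by L. A. Stefanski (1989) for functions of a normal mean; see also \citet[Proposition B.1]{chen}. Suppose that $\delta$ is unbiased. As $\mu$ varies, the mean vector $\eta$ of the scores ranges over $\mathbb R^K$, and
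\[
E_\eta\delta=\exp\Big(-\sum_k\frac{\eta_k^2}{2s_k^2}\Big)E_0\Big\{\delta\exp\Big(\sum_k\frac{\eta_kS_k}{s_k^2}\Big)\Big\}.
\]
This function and (\ref{eq:exact}) are both entire in $\eta$, so they agree on $\mathbb C^K$. Put $a=s_1^2+s_2^2$ and $\eta=iy(s_1^2,-s_2^2,0,\ldots,0)$ with $y$ real. The display then has modulus at most $e^{ay^2/2}E_0|\delta|$. At this point all $\psi_{kj}$ and $\chi_{kj}$ are positive. Restricting the integral for $\chi_{12}$ to $[b_1,b_1+b_2]$ gives
\[
\chi_{12}\ge c\exp\Big\{\frac{a^2y^2}{2(a-b_1^2)}\Big\}.
\]
Thus the modulus of (\ref{eq:exact}) grows faster than $e^{ay^2/2}$ as $y\to\infty$, a contradiction. \done

\section{Proof of Theorem \ref{thm:proper}: Minimax Regret for Proper Percentiles}

In this appendix, constants depend only on $\smin/\tau$ and $\smax/\tau$. The numbers $s_k$ and $b_k$ lie in $[c,1]$. Since $s_k$ and $B_k$ decrease with $\sigma_k$,
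\begin{equation}
\frac{s_k^2+s_j^2-b_k^2}{s_k^2}=1-\frac{B_k}2+\frac{s_j^2}{s_k^2}\ge\lambda, \label{eq:lambda}
\end{equation}
with equality when $\sigma_k=\smin$ and $\sigma_j=\smax$. Write $\varepsilon_T=T^{-3}e^{-\lambda T^2/2}$.

\begin{lemma}\label{lem:kernel}
Let $T\ge1$, $0\le a\le1$ and $g=f_k*\phi_a$, with $g=f_k$ when $a=0$.
\begin{enumerate}
\item[(i)] If $a\ge b_k^2$, then $\sup|g|+\mathrm{TV}(g)\le C$.
\item[(ii)] If $b_k^2-a\le\alpha s_k^2$ for some $\alpha\in(0,1/2]$, then $\sup|g|\le C_\alpha T^{-3}e^{\alpha T^2/2}$ and $\mathrm{TV}(g)\le C_\alpha e^{\alpha T^2/2}$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.} Let $D(x)=e^{-x^2/2}\int_0^xe^{t^2/2}dt$. Integration by parts gives $D(x)=x^{-1}+O(|x|^{-3})$ at infinity, and $D'=1-xD$. Hence $|D|+|D'|\le C/(1+|x|)$, and
\begin{equation}
m_k(\omega)=\frac{D(b_k\omega)}{\sqrt{2\pi}\,\omega}e^{b_k^2\omega^2/2}\le\frac{Ce^{b_k^2\omega^2/2}}{1+\omega^2}. \label{eq:mk}
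\end{equation}
Put $\zeta(\omega)=e^{(b_k^2-a)\omega^2/2}w_k(\omega)$, which is locally Lipschitz. The Fourier transform of $g'$ is a constant multiple of $D(b_k\omega)\zeta(\omega)$. Also, $\mathrm{TV}(g)^2\le\pi\int(1+x^2)g'(x)^2dx$ by Cauchy--Schwarz. Fourier inversion and Plancherel's identity now give
\begin{equation}
\sup|g|\le C\int\frac{\zeta}{1+\omega^2}\,d\omega,\qquad \mathrm{TV}(g)^2\le C\int\frac{\zeta^2+(\zeta')^2}{1+\omega^2}\,d\omega. \label{eq:norms}
\end{equation}

Write $u=s_k|\omega|$. In case (i), $\zeta\le1$ and $|\zeta'|\le1+|\omega|e^{(T^2-u^2)/2}I(u>T)$ almost everywhere. Both integrals in (\ref{eq:norms}) are therefore bounded.

In case (ii), $|\zeta'|\le2|\omega|\zeta$. Because $1-\alpha\ge\alpha$,
\[
\zeta\le e^{\alpha T^2/2}e^{-\alpha|u^2-T^2|/2}\le e^{\alpha T^2/2}e^{-\alpha T|u-T|/2}.
\]
This gives the bound on $\mathrm{TV}(g)$. In the first integral of (\ref{eq:norms}), after removing the factor $e^{\alpha T^2/2}$, the region $u\le T/2$ contributes at most $Ce^{-\alpha T^2/4}$. The region $u>T/2$ contributes at most $C_\alpha T^{-3}$. \done

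\subsection{The Upper Bound}

Our choice of $T$ gives $\varepsilon_T\le Cr_\lambda(n)$ and $\sqrt{\log(eT)/n}\le Ce^{-T^2/2}$. Put $g_{kj}=f_k(S_k-S_j)$.

\medskip\noindent\textbf{Bias.} We have $Eg_{kj}=(f_k*\phi_{s_k^2+s_j^2})(\eta_k-\eta_j)$. By (\ref{eq:lambda}) and (\ref{eq:mk}), uniformly in $\beta$,
\[
|Eg_{kj}-\psi_{kj}|\le\frac1{2\pi}\int_{s_k|\omega|>T}m_k(\omega)e^{-(s_k^2+s_j^2)\omega^2/2}d\omega\le C\int_T^\infty\frac{e^{-\lambda u^2/2}}{u^2}\,du\le C\varepsilon_T.
\]
Equation (\ref{eq:approx}) then gives $\|E\hat Q^*-Q^*\|\le C(\varepsilon_T+1/K)$.

\medskip\noindent\textbf{Fluctuation.} Decompose $g_{kj}-Eg_{kj}$ into $g_{kj}^\circ$ and the centered versions of
\[
E(g_{kj}\mid Y_j)=(f_k*\phi_{s_k^2})(\eta_k-S_j),\qquad E(g_{kj}\mid Y_k)=(f_k*\phi_{s_j^2})(S_k-\eta_j).
\]
All the arguments are affine in $\beta$. We bound the contribution of each part to $E\|\hat Q^*-E\hat Q^*\|$.

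For $g_{kj}^\circ$, use Lemma \ref{lem:kernel}(ii) with $a=0$ and $\alpha=1/2$. By (\ref{eq:max2}), the contribution is at most $CT^{-3}e^{T^2/4}\log(eT)/n\le Cn^{-3/4}$.

For $E(g_{kj}\mid Y_j)$, Lemma \ref{lem:kernel}(i) applies. Use (\ref{eq:max1}) on the sum over $j$ for each fixed $k$, and average over $k$. The contribution is at most $Cn^{-1/2}$.

For $E(g_{kj}\mid Y_k)$, use (\ref{eq:max1}) on the sum over $k$ for each fixed $j$. If $\lambda\ge1$, then $s_j^2\ge b_k^2$ by (\ref{eq:lambda}), and the contribution is again at most $Cn^{-1/2}$. If $\lambda<1$, Lemma \ref{lem:kernel}(ii) applies with $\alpha=1-\lambda$. The summands then have type $(CT^{-3}e^{(1-\lambda)T^2/2},T^3)$, so the contribution is at most
\[
CT^{-3}e^{(1-\lambda)T^2/2}\sqrt{\log(eT)/n}\le C\varepsilon_T.
\]

These bounds and Lemma \ref{lem:loss} give $E\|\hat Q^*-L^*\|\le Cr_\lambda(n)$. The regret bound follows from (\ref{eq:erm}). \done

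\subsection{The Lower Bound}

If $\lambda\ge1$, then $r_\lambda(n)\le Cn^{-1/2}$ and Theorem \ref{thm:smooth}(d) applies. Assume from now on that $\lambda<1$. Here $T$ is a large parameter, to be chosen in Step 5.

\medskip\noindent\textbf{Step 1: the configurations.} Call the first $\lfloor K/4\rfloor$ units precise and give them standard error $\smin$. Give the other units standard error $\smax$, with $\mu_k=0$ and $x_k=0$. Divide all scores, and all $\eta_k$, $s_k$ and $b_k$, by the score standard deviation of a precise unit. This changes neither the ranks nor, by (\ref{eq:semigroup}), formula (\ref{eq:approx}).

After rescaling, $(s_k,b_k)$ equals $(1,b)$ for precise units and $(s,b')$ for the others, where
\[
b'\le b,\qquad \lambda=1+s^2-b^2,\qquad s^2<b^2<1/2.
\]
For a precise unit, write $\eta_k(\beta)=\theta_k-z_k^T\beta$, where $(z_k,\theta_k)$ is a known multiple of $(x_k,\mu_k)$. Draw these pairs independently from a prior $\Pi$. The statistician sees $z_k$ and $S_k(0)$, which is $\theta_k$ plus independent standard normal noise. It suffices to bound the regret averaged over such priors.

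Put $\Psi=\psi(\cdot\,;1+s^2,b)+\psi(\cdot\,;1+s^2,b')$. This is a positive mixture of densities $\phi_a$ with $\lambda\le a\le3/2$. By (\ref{eq:approx}), uniformly in $\beta$,
\begin{equation}
\begin{split}
\bar Q_\Pi(\beta):=E_\Pi L^*(\beta)&=\text{const}-\tfrac18J_\Pi(\beta)+O(1/K),\\
J_\Pi(\beta)&=3E_\Pi\Psi(\eta_1(\beta))+E_\Pi\psi(\eta_1(\beta)-\eta_2(\beta);2,b).
\end{split}\label{eq:J}
\end{equation}

\medskip\noindent\textbf{Step 2: a prior with a sphere of optimal coefficients.} Under $\Pi_0$, let $z\sim N(0,I_p)$ and $\theta\sim N(2T,T^2)$ be independent. Then $\eta(\beta)\sim N(2T,qT^2)$, where $q=1+|\beta|^2/T^2$. Thus $J_0=J_{\Pi_0}$ is a continuous function of $q$ alone, and this function does not depend on $p$. By (\ref{eq:semigroup}), as $T\to\infty$,
\[
2\pi TJ_0\longrightarrow3(b+b')\,q^{-1/2}(e^{-2/q}+h),\qquad h=\frac b{3\sqrt2(b+b')}<\frac14,
\]
uniformly over $q\ge1$. The limit is positive and vanishes at infinity. Its derivative has the sign of $e^{-2/q}(2/q-1/2)-h/2$, which is at least $1/(2e)-1/8>0$ on $[1,2]$. Its maximizers therefore form a compact subset of $(2,\infty)$.

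It follows that, for large $T$, $J_0$ has a global maximizer with $2\le q\le C$. Equivalently, there is a radius $R_0$ with $T\le R_0\le C_1T$ such that every $\gamma$ with $|\gamma|=R_0$ maximizes $J_0$.

\medskip\noindent\textbf{Step 3: perturbations that are hard to detect.} For $|\gamma|=R_0$, define
\[
\frac{d\Pi_\gamma}{d\Pi_0}=\frac{1+\cos(T\eta(\gamma))}{1+E_0\cos(T\eta(\gamma))}.
\]
The denominator is $1+O(e^{-T^4/2})$. Under $\Pi_0$, the law of $\theta$ given $(z,S(0))$ is normal with variance $T^2/(1+T^2)$. Hence
\[
\big|E_0\{\cos(T\eta(\gamma))\mid z,S(0)\}\big|\le\exp\Big\{-\frac{T^4}{2(1+T^2)}\Big\}\le e^{(1-T^2)/2}.
\]
The laws $\mathbb P_\gamma$ and $\mathbb P_0$ of one observed pair $(z,S(0))$ therefore satisfy
\begin{equation}
|d\mathbb P_\gamma/d\mathbb P_0-1|\le Ce^{-T^2/2}. \label{eq:lr}
\end{equation}
Kullback--Leibler divergence is at most chi-squared divergence and adds over units. The divergence of the full data law under $\Pi_\gamma$ from that under $\Pi_0$ is thus at most $CKe^{-T^2}$.

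\medskip\noindent\textbf{Step 4: the effect on the risk.} By (\ref{eq:semigroup}), the last term of $J_\Pi$ equals $E_\Pi\psi(S_1(\beta)-\eta_2(\beta);1,b)$. The integrand is bounded and involves unit 1 only through its observed pair. By (\ref{eq:lr}), changing the prior of unit 1 from $\Pi_\gamma$ to $\Pi_0$ alters this term by $O(e^{-T^2/2})$. The same argument then applies to unit 2. Uniformly in $\beta$, we obtain
\begin{equation}
J_\gamma(\beta)=J_0(\beta)+3\Delta_\gamma(\beta)+O(e^{-T^2/2}),\qquad \Delta_\gamma(\beta)=E_0\{\cos(T\eta(\gamma))\Psi(\eta(\beta))\}. \label{eq:pert}
\end{equation}

Let $Z$ be an independent standard normal variable. Let $\bar\eta$ and $\nu$ be the conditional mean and variance under $\Pi_0$ of $\eta(\gamma)$, given $\eta(\beta)+\sqrt aZ=0$. Then
\begin{equation}
E_0\{\cos(T\eta(\gamma))\phi_a(\eta(\beta))\}=\phi_{a+qT^2}(2T)\,e^{-T^2\nu/2}\cos(T\bar\eta). \label{eq:cos}
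\end{equation}

Suppose first that $\beta=\gamma$. Then $2\le q\le C$, $\nu\le a$, and
\[
0\le T\bar\eta=\frac{2aT^2}{a+qT^2}\le\frac32<\frac\pi2.
\]
So (\ref{eq:cos}) is at least $cT^{-1}e^{-aT^2/2}$ for every $a$ in the mixture $\Psi$. Keeping only part of that mixture gives
\begin{equation}
\Delta_\gamma(\gamma)\ge\frac cT\int_{b-T^{-2}}^be^{-(1+s^2-t^2)T^2/2}\,dt\ge c'\varepsilon_T. \label{eq:peak}
\end{equation}

For general $\beta$, the conditional variance is the least squares residual variance
\[
\nu=\min_{t\in\mathbb R}\{(1-t)^2T^2+|\gamma-t\beta|^2+t^2a\}.
\]
If $\nu<1$, the minimizing $t$ satisfies $|1-t|<1/T\le1/2$ and $|\gamma-t\beta|<1$. In that case $t|\gamma-\beta|\le|\gamma-t\beta|+|1-t|R_0<1+C_1$. Put $d_0=2(1+C_1)$. We conclude that $|\beta-\gamma|\ge d_0$ forces $\nu\ge1$, and hence $|\Delta_\gamma(\beta)|\le Ce^{-T^2/2}$.

Now $J_0(\gamma)\ge J_0(\beta)$ by Step 2, and $e^{-T^2/2}=o(\varepsilon_T)$ because $\lambda<1$. Combining (\ref{eq:J}), (\ref{eq:pert}) and (\ref{eq:peak}) shows that, for large $T$ and all $\beta$,
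\begin{equation}
\bar Q_\gamma(\beta)-\inf\bar Q_\gamma\ge c\,\varepsilon_T\,I(|\beta-\gamma|\ge d_0)-C/K. \label{eq:gap}
\end{equation}

\medskip\noindent\textbf{Step 5: testing.} By comparison of volumes, a maximal $2d_0$-separated subset of the ball of radius $R_0$ in $\mathbb R^{p-1}$ has at least $(R_0/(2d_0))^{p-1}$ points. Lift it to the upper half of the sphere $|\gamma|=R_0$. The resulting set $\Gamma$ is $2d_0$-separated, and $\log|\Gamma|\ge\frac14p\log T$ for $p\ge2$ and large $T$.

Draw $\gamma$ uniformly from $\Gamma$. Fano's inequality and Step 3 give
\[
P(|\hat\beta-\gamma|\ge d_0)\ge1-\frac{CKe^{-T^2}+\log2}{\log|\Gamma|}.
\]
Take $T^2=\log(C_0n/\log\log n)$. Then $Ke^{-T^2}=C_0^{-1}p\log\log n$, while $\log T\ge\frac13\log\log n$ for large $n$. For a sufficiently large constant $C_0$ and all $n\ge n_0$, the probability is at least $1/2$.

Lemma \ref{lem:loss}, applied under $\Pi_\gamma$, gives $E_\gamma L^*(\hat\beta)\ge E_\gamma\bar Q_\gamma(\hat\beta)-Cn^{-1/2}$. Also, $E_\gamma\inf_\beta Q^*(\beta)\le\inf\bar Q_\gamma$. Averaging (\ref{eq:gap}) over $\gamma$ therefore yields
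\[
\sup_{\mathcal M}\Big\{EL^*(\hat\beta)-\inf_\beta Q^*(\beta)\Big\}\ge c\,\varepsilon_T-Cn^{-1/2}\ge c'r_\lambda(n)
\]
for $n\ge n_0$. Since $E\inf L^*\le\inf Q^*$, the same bound holds for $\Reg^*$. \done

For $p=1$, take $\Gamma=\{-R_0,R_0\}$ and $T^2=\log(C_0K)$, and use Pinsker's inequality in place of Fano's. This gives the lower bound $cK^{-\lambda/2}(\log K)^{-3/2}$.

\section{Proof of Proposition \ref{prop:fail}}

Drop the subscript from $V_k$, $s_k$, $b_k$ and $G_{k,H}$. Let $K=14m$, and let the binary covariate split the units into two equal groups. Each group has three cells, in which $V\mu_k$ equals $0$, $\Lambda$ and $2\Lambda$. The cell sizes are $(3m,2m,2m)$ in the first group and $(2m,2m,3m)$ in the second. The coefficients shift the two groups independently. Below, $o_\Lambda(1)$ denotes a term that tends to zero as $\Lambda\to\infty$, uniformly in $m$ and $\beta$.

Up to an additive constant and a uniform $O(1/K)$ term, the criterion is $-K^{-1}\sum_ku(S_k)$. Here $u=2G+\Phi(1-\Phi)$, and $G$ is either $\psi(\cdot\,;1,b)$ or $G_H$. The function $u$ is integrable, has bounded variation and vanishes at infinity. Its integral is positive, since $\psi>0$ and (\ref{eq:GH}) gives
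\[
\int G_H=\frac{\tau V}{\sqrt{2\pi}}\sum_{h<H}(-1)^h\binom{2h}h4^{-h}>0.
\]
Thus $\bar u=u*\phi_{s^2}$ vanishes at infinity and has a maximum $u_0>0$. By (\ref{eq:max1}), $\hat\beta$ maximizes $m^{-1}\sum_k\bar u(\eta_k(\beta))$ up to an error tending to zero in probability.

Placing both large cells at $\eta=0$ gives this sum the value $6u_0+o_\Lambda(1)$. At most one cell in each group can have $|\eta|<\Lambda/4$. If either large cell has $|\eta|\ge\Lambda/4$, the value is therefore at most $5u_0+o_\Lambda(1)$. For a large fixed $\Lambda$, it follows that both large cells have $|\eta(\hat\beta)|<\Lambda/4$ with probability tending to one. On this event, all other pairs of cells from different groups are at least $\Lambda/2$ apart.

Let $\psi_0=\psi(0;2s^2,b)=(2\pi)^{-1}\arcsin(\sqrt B/2)$. The contribution of pairs within a group to $\sum_{k\ne j}\psi_{kj}$ does not depend on $\beta$. On the event above, pairs from different groups contribute at most $2m^2\{9\psi_0+o_\Lambda(1)\}$ at $\hat\beta$. At $\beta=0$ they contribute at least $2m^2(6+4+6)\psi_0$. By (\ref{eq:approx}),
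\[
Q^*(\hat\beta)-Q^*(0)\ge\psi_0/7-o_\Lambda(1)-O(1/K)
\]
with probability tending to one. Fixing $\Lambda$ sufficiently large and applying Lemma \ref{lem:loss} gives $\liminf\Reg^*(\hat\beta)\ge\psi_0/8$. \done

\end{document}
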